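# Annotation by Stopping: Removing the Bias of Bad Data in Ambient Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion Omni assigns a noise level to each low-quality image, adds that much noise, and treats the result as a noisy clean image. This leaves a bias. We ask what happens if the level is chosen *while the noise is being added*. We give a stopping rule, driven by the same classifier, whose admitted data have density exactly $\min(q_t,\lambda p_t)$ at every diffusion time, where $p_t$ and $q_t$ are the noisy clean and corrupted densities. From it we construct the earliest annotation that respects any given bias tolerance. The training loss needs no change. For bounded data, every rule that fixes the level in advance and keeps more than the clean part of the pool has a bias that is polynomial in the noise level $\sigma$. Stopping has bias $e^{-\Omega(\sigma^2)}$, and we determine both exponents. For every mean-zero corruption of bounded variance, stopping has no bias at all. For blurred high-dimensional Gaussian images, it keeps a constant fraction of the data at bias levels where advance rules keep an exponentially small one. We also give a guarantee for learned classifiers.

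## 1 Introduction

Ambient Diffusion Omni (Ambient-o) of Daras et al. [1] trains diffusion models on data with unknown corruptions. Each image is stored as a noisy copy together with a time, its *annotation*, and is used only at later diffusion times. The annotation is the first time at which a classifier, averaged over the noise, cannot tell that the image is bad.

Noise brings the clean and corrupted distributions together slowly. The bound in [1] decays like $1/\sigma$, and the distributions never coincide. Annotating each image separately helps in experiments, but we know of no analysis of how much it can help, or of what the best annotation is.

We observe that the annotations in [1] are all fixed before the stored noise is drawn, although the training loss does not require this. It only requires that the noise added *after* the annotation be fresh. Any stopping time of the noising path is therefore a valid annotation.

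Our first result solves the annotation problem in this larger class. For each bias tolerance, one explicit rule admits the largest possible fraction of the data at all diffusion times simultaneously. The simplest rule of this kind differs from Ambient-o by removing an expectation: add noise gradually, and stop when the classifier is fooled by the image in front of it.

Our second result shows that looking at the noise is necessary. A rule that sees only the image can match finitely many moments of the clean distribution, so its bias is polynomial in $1/\sigma$, even if it knows both distributions. Stopping makes the bias exponentially small or zero. As a result, $N$ bad samples give error $O(N^{-1/2})$ from $\sigma^2=O(\log N)$ onward, whereas rules fixed in advance need $\sigma^2$ polynomial in $N$.

## 2 Background and Related Work

**Diffusion modeling.** We measure time by noise variance, $t=\sigma^2$. Let $\phi_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^d$, let $P_t$ be convolution with $\phi_t$, and write $p_t=P_tp$. The optimal denoiser for $p$ is $h_t^*(x)=x+t\nabla\log p_t(x)$.

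**Learning from noisy data.** The loss we use comes from [2, 1]. For laws supported on a set of diameter $D$, [1] proves
$$d_{\rm TV}(p_t,q_t)\le d_{\rm TV}(p,q)\,D/2\sigma .$$
Faster polynomial rates hold when moments agree [3], and for Gaussian power-law data that agree at low frequencies [4]. Ambient Dataloops [5] and Self-Cleaning Diffusion [6] improve the data with a generative model. They change the corrupted law, and our results apply to whatever law results.

**Reweighting and rejection.** Kim et al. [7] debias score matching with a time-dependent density ratio and its gradient. Wei et al. [4] describe a variant of Ambient-o that uses the classifier for rejection sampling during training. For one pair of densities, the truncation $\min(q,\lambda p)$ and its optimality are known from approximate rejection sampling [8, 9]. We claim nothing new about rejection at a single noise level. An annotation must serve all levels with one stored image and one time.

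**Strong stationary times.** The closest mathematical work is that of Aldous and Diaconis [10], who construct the fastest time at which a Markov chain is exactly stationary. Manzo and Scoppola [11] extend this to evolving targets on countable spaces. The zero-tolerance case of Theorem 4.2 is the Brownian form of their result, and our admission rate is theirs, truncated. The case $\lambda=1$ of Theorem 4.1 parallels maximal coupling [12] and the total variation stopping time of Coquio [13]. For constant $\lambda$, the argument is Doob's maximal identity [14] run backward in time.

Our contributions are the optimal rule for positive tolerance, the analysis of the resulting denoiser, the separations from all rules fixed in advance, and the guarantee for learned classifiers.

## 3 Method

**Problem Setting.** Let $p$ be the clean law and $q$ the law of the available pool, which may have a clean component. The noising path of a sample is $Y_t=Y_0+B_t$, where $Y_0\sim q$ and $B$ is an independent Brownian motion. Let $\xi$ be further independent randomness.

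An *annotation* is a stopping time $\tau\in[0,\infty]$ for the usual filtration generated by $\xi$ and $Y$. We store $(Y_\tau,\tau)$. The annotation is *blind* if it is a function of $(Y_0,\xi)$. Data filtering and both the global and sample-dependent rules of [1] are blind.

The *admitted density* $\nu_t$, the *retention* $r(t)$ and the *bias* $b(t)$ are
$$\nu_t(x)\,dx=\Pr(\tau\le t,\ Y_t\in dx),\qquad r(t)=\Pr(\tau\le t),\qquad b(t)=d_{\rm TV}\big(\nu_t/r(t),\,p_t\big).$$
We set $b(t)=0$ if $r(t)=0$. By the strong Markov property, $\nu_t$ describes the stored samples after fresh noise brings them to level $t$.

### 3.1 Annotation by stopping

The optimal classifier is $c_t=p_t/(p_t+q_t)$. Its odds along the path are $M_t=p_t(Y_t)/q_t(Y_t)$. Put $M_0=\lim_{t\downarrow0}M_t$, which exists almost surely (Appendix A.1).

Fix a continuous nondecreasing schedule $\lambda:[0,\infty)\to[0,\infty)$, and let $H=\inf\{t\ge0:\lambda(t)M_t\ge1\}$. Define $S_t=0$ for $t\ge H$, and
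$$S_t=(1-\lambda(0)M_0)\exp\Big(-\int_0^t\frac{M_s}{1-\lambda(s)M_s}\,d\lambda(s)\Big)\quad\text{for }t<H.$$
With $U$ an independent uniform variable on $(0,1)$, the annotation is
$$\tau_\lambda=\inf\{t\ge0:S_t\le U\}.\tag{1}$$

**The simplest case.** If $p$ and $q$ are mutually singular, then $M_0=0$. For constant $\lambda$, the rule becomes
$$\tau_\lambda=\inf\{t>0:\ c_t(Y_t)\ge 1/(1+\lambda)\}.$$
The sample-dependent rule of [1] instead thresholds $\mathbb E[c_t(Y_t)\mid Y_0]$.

**A few classifier calls suffice.** Fix times $0<t_1<\dots<t_K$, and levels $\lambda_0=0$ and $\lambda_j=2^{j-K}$ for $1\le j\le K$. Let $\hat m_j$ be the odds of a learned classifier at time $t_j$. A sample that has not yet stopped continues past $t_j$ with probability $g_j(Y_{t_j})$, where
$$g_j=\frac{1-\lambda_j\hat m_j}{1-\lambda_{j-1}\hat m_j}\ \text{ if }\lambda_j\hat m_j<1,\qquad g_j=0\ \text{ otherwise}.\tag{2}$$

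### 3.2 Training on the stopped samples

We use the Ambient-o loss, with the preconditioning weight and buffer of [1, Appendix C]. For $\gamma\in(0,1)$ and $\alpha=1-\tau/t$,
$$J_t(h)=\mathbb E\Big[\mathbf 1\{\tau\le\gamma t\}\,\alpha^{-2}\,\big\|\alpha h(Y_t)+(1-\alpha)Y_t-Y_\tau\big\|^2\Big].\tag{3}$$
Let $h_t$ be its minimizer. We measure the denoising error above level $s$ by
$$\mathcal E(s)=\frac12\int_s^\infty t^{-2}\,\mathbb E_{p_t}\|h_t-h_t^*\|^2\,dt .$$
This is the score error term in the usual Girsanov bound for sampling [15].

**Where does the information come from?** The classifier supplies what distinguishes $p$ from $q$, and the pool supplies what they share. For example, if $p=\chi\otimes p'$ and $q=\chi\otimes q'$, the classifier does not depend on $\chi$, however complicated $\chi$ is.

## 4 Theory

We compare two algorithms. All remaining proofs are in the Appendix.

**Algorithm 1** trains with (3) and any blind annotation, chosen with full knowledge of $p$ and $q$.

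**Algorithm 2** trains with (3) and a stopping annotation.

**The admitted data have an exact law.**

**Theorem 4.1 (Admitted density).** *For all $p,q$, every schedule $\lambda$ and every $t>0$, the annotation $\tau_\lambda$ has*
$$\nu_t=\min\{q_t,\ \lambda(t)\,p_t\}.$$

Thus the admitted data have exactly the clean score throughout the region where the classifier is not fooled.

For $a>0$ define the hockey-stick divergence
$$\beta_t(a)=\int(p_t-q_t/a)_+ ,$$
and put $\beta_t(0)=0$. Every annotation has $\nu_t\le q_t$, so
$$b(t)\ge\beta_t(r(t)).\tag{4}$$
By Theorem 4.1, $\tau_\lambda$ has
$$r(t)=\lambda(t)\big(1-\beta_t(\lambda(t))\big),\qquad b(t)\le\beta_t(\lambda(t)).\tag{5}$$

A sample that is admitted stays admitted, so one might expect a conflict between using data early and using it well later. For a fixed tolerance there is none.

**Theorem 4.2 (The earliest annotation).** *Let $\varepsilon\in(0,1)$, or let $\varepsilon=0$ and $p,q$ have bounded support. Put*
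$$a_\varepsilon(t)=\max\{a\in[0,1]:\beta_t(a)\le\varepsilon\}.$$
*Every annotation with $b(t)\le\varepsilon$ has $r(t)\le a_\varepsilon(t)$. There is a single annotation with $b(t)\le\varepsilon$ and $r(t)=a_\varepsilon(t)$ for all $t>0$.*

This annotation has admitted every sample by the time $d_{\rm TV}(p_t,q_t)\le\varepsilon$, which is when a global rule with the same tolerance admits its first.

It follows that the least possible bias at retention at least $a$ is $\beta_t(a)$. For two point masses at distance $\Delta\sigma$, this equals
$$G(\Delta,a)=\Phi\Big(\frac\Delta2-\frac{\log(1/a)}\Delta\Big)-\frac1a\,\Phi\Big(-\frac\Delta2-\frac{\log(1/a)}\Delta\Big),$$
where $\Phi$ is the normal distribution function. Joint convexity and an optimal coupling of $p$ and $q$ give a contraction bound known in differential privacy [16]:
$$\beta_t(a)\le d_{\rm TV}(p,q)\ \Phi\Big(\frac D{2\sigma}-\frac{\sigma\log(1/a)}D\Big).$$
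So the factor $D/2\sigma$ of [1] becomes a Gaussian tail.

**The denoiser inherits the improvement.**

**Theorem 4.3 (Learned denoiser).** *For any annotation with $r(\gamma t)>0$, the minimizer of (3) is*
$$h_t(x)=x+t\nabla\log\mu_t(x),\qquad \mu_t=P_{(1-\gamma)t}\,\nu_{\gamma t}.$$
*For $\tau_\lambda$ with constant $\lambda>0$, and $\Psi(u)=u-1-\log u$,*
$$\mathcal E(s)\le\int p_{\gamma s}\,\Psi\Big(\min\Big\{1,\frac{q_{\gamma s}}{\lambda p_{\gamma s}}\Big\}\Big).$$

**Comparing the two algorithms.** Let $p,q$ be supported in the ball of radius $R$ about the origin. The *clean fraction* of the pool is $\pi=\max\{a:ap\le q\}$. Define
$$\Lambda(\theta)=\frac{\mathbb E_q\,e^{\theta\cdot Y}}{\mathbb E_p\,e^{\theta\cdot X}},\qquad \kappa=\inf_\theta\Lambda(\theta)\in[\pi,1],\qquad \rho(a)=\inf\{\|\theta\|:\Lambda(\theta)<a\}.$$
Filtering attains any retention $a\le\pi$ without bias. The next theorem covers larger $a$. Constants may depend on $p,q,a,\gamma$ and $\lambda$.

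**Theorem 4.4 (Polynomial versus exponential bias).** *Fix $a\in(\pi,1)$.*

1. *There is a least integer $k\ge1$ such that no probability measure $w\le q/a$ has the same moments as $p$ up to order $k$. The infimum of $b(t)$ over blind annotations with $r(t)\ge a$ is $\Theta(t^{-k/2})$ as $t\to\infty$. For large $s$, every blind annotation with $r(\gamma s)\ge a$ has $\mathcal E(s)\ge cs^{-k}$.*
2. *For constant $\lambda\in(a,1)$ and large $t$, the annotation $\tau_\lambda$ has $r(t)\ge a$, $b(t)\le e^{-ct}$ and $\mathcal E(t)\le e^{-ct}$.*
3. *If $a<\kappa$, put $t_*=R^2/(2\log(\kappa/a))$. Then $\tau_a$ has $r(t)=a$, $b(t)=0$ and $\mathcal E(t/\gamma)=0$ for all $t\ge t_*$.*
4. *If $a>\kappa$ is a continuity point of the monotone function $\rho$, the least bias over all annotations with $r(t)\ge a$ is $\exp\big(-(\rho(a)^2/2+o(1))\,t\big)$.*

The separation holds for every pair $p\ne q$ with bounded support.

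As in [1], minimizing the empirical loss amounts to kernel density estimation. For $N$ independent stored pairs, the estimate is
$$\hat p_t\ \propto\sum_{i:\ \tau_i\le\gamma t}\phi_{t-\tau_i}\big(\cdot-Y^{(i)}_{\tau_i}\big).$$
It is arbitrary if the sum is empty.

**Corollary 4.5 (Finite samples).** *In the setting of Theorem 4.4, let $r(\gamma t)\ge a$ and $t\ge R^2$. Then*
$$\mathbb E\,d_{\rm TV}(\hat p_t,p_t)\le b(\gamma t)+CN^{-1/2}.$$
*Algorithm 2 therefore has error $O(N^{-1/2})$ for all $t\ge C\log N$. Algorithm 1 needs $t=\Omega(N^{1/k})$ for this error.*

**Learned classifiers.** The guarantee for rule (2) uses only the classifier's loss. It needs no control of gradients or of worst-case errors.

**Theorem 4.6 (Robustness).** *Suppose $\beta_{t_j}(\lambda_j)\le\varepsilon$ for each $j$. Suppose each classifier has population cross-entropy, with balanced classes, within $\eta\le\lambda_1$ of the optimum. Put $\varepsilon_j=2\varepsilon+28\sqrt{\eta/\lambda_j}$ and $t_{K+1}=\infty$. For $t\in[t_j,t_{j+1})$, rule (2) has*
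$$b(t)\le\varepsilon_j,\qquad r(t)\ge\lambda_j(1-\varepsilon_j).$$
*The reverse diffusion with the minimizers of (3), run from $p_T$ down to any $s\in[t_j/\gamma,T]$, ends within total variation $2\sum_{i\ge j}\varepsilon_i$ of $p_s$.*

If $t_j$ is the time at which $a_\varepsilon$ reaches $\lambda_j$, this tracks the optimal retention within a factor of about two for all $t\ge t_1$. It uses $1+\log_2(1/\lambda_1)$ classifier calls per image.

## 5 Examples

**Mean-zero corruptions.** These include stochastic rounding, rescaled dropout and photon noise on bounded images.

**Proposition 5.1.** *Let $X\sim p$ and $Y\sim q$ satisfy $\mathbb E[Y\mid X]=X$ and $\mathbb E[\|Y-X\|^2\mid X]\le V$, with $V>0$. For $\lambda(t)=e^{-V/2t}$, the annotation $\tau_\lambda$ has*
$$r(t)=e^{-V/2t},\qquad b(t)=0,\qquad h_t=h_t^*\qquad\text{for every }t>0.$$

*Proof.* We have
$$\phi_t(x-Y)=\phi_t(x-X)\exp\Big(\frac{(x-X)\cdot(Y-X)}t-\frac{\|Y-X\|^2}{2t}\Big).$$
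Jensen's inequality given $X$ yields $q_t\ge e^{-V/2t}p_t$. Theorem 4.1 gives $\nu_t=\lambda(t)p_t$, and Theorem 4.3 gives $h_t=h_t^*$. ∎

Since $P_t$ is injective, a blind annotation with zero bias has retention at most $\pi$. For stochastic rounding of a law with a density, $\pi=0$.

> **Takeaway 1:** Under a mean-zero corruption, stopping eventually admits every sample and yields the exact clean denoiser, even if the pool has no clean component.

**Blur in high dimension.** Theorem 4.4 fixes $d$ and lets the bias tend to zero. In high dimension the gap already appears at constant bias. Consider a sequence of pairs
$$q=\mathcal N(0,\operatorname{diag}(v_j)),\qquad p=\mathcal N(0,\operatorname{diag}(v_j+\delta_j))$$
on $\mathbb R^d$, with $d\to\infty$. Assume
$$0\le\delta_j\le\delta_{\max},\qquad \sum_j\delta_j^2\ge cd,\qquad \lim_{C\to\infty}\limsup_{d}\tfrac1d\#\{j:v_j>C\}=0 .$$

These conditions hold in the Fourier basis for periodic Gaussian images with spectrum $\|\omega\|^{-2}$ on a grid in $[-\pi,\pi)^2$, with any finite value at $\omega=0$, under a blur that multiplies the spectrum by $e^{-\sigma_B^2\|\omega\|^2}$. There $\delta_{\max}=\sigma_B^2$.

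**Theorem 5.2 (Blind selection does not help with blur).** *Choose $t=t_d$ so that $\sum_j\delta_j^2/(2t^2)\to\Delta^2\in(0,\infty)$.*

1. *For fixed $a\in(0,1]$, the least bias at retention at least $a$ tends to $G(\Delta,a)$. In particular $d_{\rm TV}(p_t,q_t)\to G(\Delta,1)$.*
2. *Blind annotations with $r(t)\ge e^{-o(d)}$ have $\liminf b(t)\ge G(\Delta,1)$.*

The table evaluates these limits.

| $\Delta$ | Best blind rule, retention $e^{-o(d)}$ | Stopping, retention 50% | Stopping, retention 10% |
|---|---|---|---|
| 1 | 0.38 | 0.19 | 0.010 |
| 1/2 | 0.20 | 0.026 | $6\cdot10^{-7}$ |
| 1/4 | 0.10 | $3\cdot10^{-4}$ | $<10^{-20}$ |

To match the entry 0.010, a blind rule needs about 38 times the noise variance.

> **Takeaway 2:** In this model, choosing among images is no better than using all of them, unless all but an exponentially small fraction are discarded. Choosing when to stop the noise removes most of the bias at constant retention.

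## 6 Limitations and Future Work

We report no experiments. The results concern exact minimizers of the loss, and the upper bounds other than Theorem 4.6 use the optimal classifier. With few clean samples, the term $\sqrt{\eta/\lambda_j}$ may dominate. The constants in Theorem 4.4 and Corollary 4.5 can depend badly on the dimension.

For $\varepsilon>0$, the retention $a_\varepsilon(t)$ is positive at every $t>0$, including the intermediate times of the "donut paradox" in [1]. It may be tiny there. Stopping each crop separately could improve it, and we leave that question open.

## 7 Conclusion

Ambient-o's data format and loss allow much less bias than its annotation rules achieve. Letting the annotation depend on the noise gives an explicit optimal rule, whose bias is exponentially small or zero where that of every blind rule is polynomial.

## A Theoretical Results

### A.1 The admitted density

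**Proof of Theorem 4.1.** For $0<s<t$, the Markov property and Bayes' rule give
$$\mathbb E[M_s\mid Y_u,\,u\ge t]=\int\frac{p_s(y)}{q_s(y)}\,\frac{q_s(y)\phi_{t-s}(Y_t-y)}{q_t(Y_t)}\,dy=M_t .$$
So $M$ is a positive continuous martingale in reversed time, and it has a finite limit $M_0$. If $p\perp q$, lower semicontinuity of total variation gives $\mathbb E\min(1,M_t)=1-d_{\rm TV}(p_t,q_t)\to0$ as $t\downarrow0$. In that case $M_0=0$.

The process $S$ is adapted, nonincreasing and right-continuous. Hence $\tau_\lambda$ is a stopping time and $\Pr(\tau_\lambda>t\mid Y)=S_t$. It suffices to prove
$$\mathbb E[S_t\mid Y_t]=(1-\lambda(t)M_t)_+ .\tag{6}$$
Both sides vanish when $\lambda(t)M_t\ge1$, so we work on the complementary event.

For $u\in[0,t]$ put $m_u=M_{t-u}$, $\ell_u=\lambda(t-u)$ and $W_u=1-\ell_um_u$. Before $W$ first vanishes, define
$$E_u=\exp\Big(\int_0^u\frac{m}{W}\,d\ell\Big).$$
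Since $\ell$ is nonincreasing, $0<E_u\le1$. Both $\ell$ and $E$ are continuous and of finite variation, so
$$d(WE)=E(-m\,d\ell-\ell\,dm)+Em\,d\ell=-E\ell\,dm .$$
Let $\zeta_n$ be the minimum of $t-t/n$ and the first time that $W\le1/n$. Stopped at $\zeta_n$, the process $WE$ is a local martingale with values in $[0,1]$. Therefore $\mathbb E[(WE)_{\zeta_n}\mid Y_t]=W_0$.

If $W>0$ on $[0,t]$, then $\zeta_n\to t$ and $(WE)_{\zeta_n}\to W_tE_t=S_t$. Otherwise $H\le t$, and $\zeta_n$ increases to the first zero of $W$, so $(WE)_{\zeta_n}\to0=S_t$. Bounded convergence proves (6). ∎

**Proof of Theorem 4.2.** The upper bound on retention is (4). Write $a(t)=a_\varepsilon(t)$. Since $\int(P_uf)_+\le\int f_+$, the function $\beta_t(a)$ is nonincreasing in $t$. So $a(t)$ is nondecreasing.

Suppose $\varepsilon>0$. The function $\beta_t(a)$ is jointly continuous for $t,a>0$. Because $p_t,q_t>0$, it tends to $0$ as $a\to0$, tends to $1$ as $a\to\infty$, and is strictly increasing in $a$ where it is positive. The equation $\beta_t(a)=\varepsilon$ thus has a unique root, which is continuous in $t$. The function $a(t)$ is the minimum of this root and $1$. Extend it continuously to $t=0$.

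Let $\tau'$ be independent of everything else, with
$$\Pr(\tau'>t)=\frac{1-a(t)}{1-a(t)+\varepsilon a(t)} .$$
The right side is continuous and nonincreasing, so such a $\tau'\in[0,\infty]$ exists. Put $\tau=\min(\tau_{a(\cdot)},\tau')$.

If $a(t)<1$, then (5) gives $\Pr(\tau_{a(\cdot)}>t)=1-a(t)+\varepsilon a(t)$, so $r(t)=a(t)$. If $a(t)=1$, then $r(t)=1$. The admitted density of $\tau$ is at least $\min(q_t,a(t)p_t)$. Hence
$$b(t)=\int\big(p_t-\nu_t/a(t)\big)_+\le\beta_t(a(t))\le\varepsilon .$$

For $\varepsilon=0$ we have $a(t)=\inf_xq_t(x)/p_t(x)$, which is continuous by Lemma A.1. Theorem 4.1 shows that $\tau_{a(\cdot)}$ has $\nu_t=a(t)p_t$. ∎

### A.2 The denoiser

**Proof of Theorem 4.3.** The loss (3) is a least-squares regression, on the event $\{\tau\le\gamma t\}$, with target $Y_t+t(Y_\tau-Y_t)/(t-\tau)$. On this event the target differs from $Y_t$ by a square-integrable vector, and the strong Markov property gives $Y_t$ the density
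$$\mu_t(x)=\mathbb E\big[\mathbf 1\{\tau\le\gamma t\}\,\phi_{t-\tau}(x-Y_\tau)\big].$$
Since $t-\tau\ge(1-\gamma)t$, we may differentiate under the expectation. This gives
$$\nabla\log\mu_t(x)=\mathbb E\Big[\frac{Y_\tau-Y_t}{t-\tau}\ \Big|\ Y_t=x,\ \tau\le\gamma t\Big],$$
which proves the formula for $h_t$.

For the second claim put $f_u=\min(p_u,q_u/\lambda)$ and $g_t=P_{(1-\gamma)t}f_{\gamma t}=\mu_t/\lambda$. Smoothing a minimum gives at most the minimum of the smoothings. Thus, for $t'<t$,
$$P_{t-t'}g_{t'}\le g_t\le p_t .$$
Let $F(t)=\int p_t\Psi(g_t/p_t)\ge0$. Since $\Psi$ decreases on $(0,1]$, Lemma A.2 gives
$$F(t)+\frac12\int_{t'}^t\mathbb E_{p_u}\Big\|\nabla\log\frac{P_{u-t'}g_{t'}}{p_u}\Big\|^2du\le F(t').$$

Sum this over a partition of $[s,T]$ and let the mesh tend to zero. The map $u\mapsto f_u$ is continuous in $L^1$. So as $t'\uparrow u$, the function $P_{u-t'}g_{t'}=P_{u-\gamma t'}f_{\gamma t'}$ converges pointwise, with its gradient, to $g_u$. Fatou's lemma and $T\to\infty$ give $\mathcal E(s)\le F(s)$. A last use of Lemma A.2 gives $F(s)\le\int p_{\gamma s}\Psi(f_{\gamma s}/p_{\gamma s})$. ∎

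### A.3 Rates

**Proof of Theorem 4.4.**

*Part 1.* Let $\mathcal K$ be the weakly compact set of probability measures $w\le q/a$. A blind annotation with $r(t)\ge a$ has $\nu_t/r(t)=P_tw$, where $w\in\mathcal K$ is the law of $Y_0$ given $\tau\le t$. Every $w\in\mathcal K$ arises this way: take $\tau=0$ with probability $a\,\frac{dw}{dq}(Y_0)$, and $\tau=\infty$ otherwise.

Since $a>\pi$, we have $p\notin\mathcal K$. Moments determine laws of bounded support. So the closed subsets of $\mathcal K$ that match the moments of $p$ up to orders $0,1,2,\dots$ decrease to the empty set. By compactness, there is a first order $k\ge1$ at which the set is empty.

For a multi-index $n$, let $D_n=\int x^n\,d(w-p)$. Compactness also gives
$$\max_{1\le|n|\le k}|D_n|\ge c_0>0\qquad\text{for all }w\in\mathcal K .$$
Uniformly in $w\in\mathcal K$ and $\|u\|\le1$,
$$\int e^{iu\cdot x/\sqrt t}\,(P_tw-p_t)\,dx=e^{-\|u\|^2/2}\Big(\sum_{1\le|n|\le k}\frac{(iu)^nD_n}{n!\,t^{|n|/2}}+O(t^{-(k+1)/2})\Big).$$
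The left side has modulus at most $2d_{\rm TV}(P_tw,p_t)$. On polynomials of degree at most $k$, the supremum over the unit ball is equivalent to the largest coefficient. Hence, for large $t$,
$$d_{\rm TV}(P_tw,p_t)\ge c\,t^{-k/2}\qquad\text{for all }w\in\mathcal K.\tag{7}$$

For the upper bound, take $w\in\mathcal K$ matching the moments up to order $k-1$. Expand $\phi_t(x-y)$ in $y$ to that order. For $\|y\|\le R$ the remainder has $L^1(dx)$ norm at most $C_k(R/\sqrt t)^k$, and the other terms integrate to zero against $w-p$.

Now suppose $r(\gamma s)\ge a$. For each $t\ge s$ we have $\mu_t\propto P_tw$ for some $w\in\mathcal K$. The posterior covariance of a law on the ball is at most $R^2I$. So for $t\ge2R^2$,
$$-\nabla^2\log P_tw\succeq(1/t-R^2/t^2)\,I\succeq I/(2t).$$
The Bakry–Émery inequality [17] says that a density $g$ with $-\nabla^2\log g\succeq cI$ satisfies $\mathrm{KL}(f\|g)\le\frac1{2c}\mathbb E_f\|\nabla\log(f/g)\|^2$. With Pinsker's inequality and (7), it gives
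$$\mathbb E_{p_t}\|\nabla\log(\mu_t/p_t)\|^2\ge\frac2t\,d_{\rm TV}(P_tw,p_t)^2\ge c\,t^{-k-1}.$$
Integrate over $t\ge s$.

*Part 2.* Since $\Lambda(\theta)\ge e^{-2R\|\theta\|}$, the function $\rho$ is positive, possibly infinite, on $(0,1)$. Fix $0<\lambda<\lambda'<1$. By Lemma A.1, for large $t$ the inequality $q_t(x)<\lambda p_t(x)$ forces $\Lambda(x/t)<\lambda'$, and hence $\|x\|\ge t\rho(\lambda')$. With $Z$ standard normal,
$$\beta_t(\lambda)\le\Pr_{p_t}(q_t<\lambda p_t)\le\Pr\big(R+\sqrt t\,\|Z\|\ge t\rho(\lambda')\big)=e^{-(\rho(\lambda')^2/2+o(1))t}.\tag{8}$$
The right side is zero if $\rho(\lambda')=\infty$. Together with (5), this gives the claims on $r$ and $b$.

By Lemma A.1, $\log(p_t/q_t)(x)\le2R\|x\|/t+R^2/2t$. The second moment of this bound under $p_t$ stays bounded as $t\to\infty$. Also $\Psi(u)\le\log(1/u)$ on $(0,1]$. Theorem 4.3, Cauchy–Schwarz and (8) now give $\mathcal E(t)\le e^{-ct}$.

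*Part 3.* Lemma A.1 gives $q_t\ge\kappa e^{-R^2/2t}p_t\ge ap_t$ for $t\ge t_*$. So $\nu_t=ap_t$ at these times, and Theorem 4.3 applies.

*Part 4.* The least bias is $\beta_t(a)$. For the upper bound, use (8) with $\lambda=a$ and let $\lambda'\downarrow a$.

For the lower bound fix $\delta>0$. There is a ball $Q\subset\{\|\theta\|<\rho(a)+\delta\}$ with $\sup_Q\Lambda<a$. By Lemma A.1, for large $t$ we have $1-q_t/(ap_t)\ge c>0$ on $tQ$. On the same set,
$$p_t\ge(2\pi t)^{-d/2}\exp\Big(-\frac{(t(\rho(a)+\delta)+R)^2}{2t}\Big).$$
Integrate over $tQ$ and let $\delta\downarrow0$. ∎

**Proof of Corollary 4.5.** Let $\hat\mu_t$ be the sum defining $\hat p_t$, divided by $N$. Its mean is $\mu_t\le q_t$, and its variance at $x$ is at most $Ct^{-d/2}q_t(x)/N$. For $t\ge R^2$ we have $\int\sqrt{q_t}\le Ct^{d/4}$. Thus $\mathbb E\|\hat\mu_t-\mu_t\|_1\le CN^{-1/2}$.

Normalizing costs a factor of at most $2/a$, and $d_{\rm TV}(\mu_t/r(\gamma t),p_t)\le b(\gamma t)$. This proves the bound, and Theorem 4.4(2) gives the claim for Algorithm 2.

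For a blind annotation, the sum is nonempty with probability at least $a$. Given this event, $\hat p_t$ has mean $P_tw$ with $w\in\mathcal K$. By convexity, the expected error is at least $a\,d_{\rm TV}(P_tw,p_t)$. This distance is nonincreasing in $t$, so (7) bounds the error below by $c\min(1,t^{-k/2})$. ∎

### A.4 Learned classifiers

**Proof of Theorem 4.6.** Write $p_j,q_j,\nu_j$ for the densities at time $t_j$, and $P$ for smoothing from $t_{j-1}$ to $t_j$. Let $D_j=\lambda_jp_j-\nu_j$ and $D_0=0$. The samples that continue past $t_j$ have density
$$q_j-\nu_j=g_j\,(q_j-\lambda_{j-1}p_j+PD_{j-1}).$$
Substituting (2) gives
$$D_j-g_jPD_{j-1}=\begin{cases}(\lambda_j-g_j\lambda_{j-1})(p_j-\hat m_jq_j)&\text{if }\lambda_j\hat m_j<1,\\ \lambda_jp_j-q_j&\text{otherwise.}\end{cases}$$
Since $0\le g_j\le1$, it follows that
$$\|D_j\|_1\le\|D_{j-1}\|_1+\lambda_je_j,\qquad e_j=\big\|p_j-q_j\min(\hat m_j,1/\lambda_j)\big\|_1 .\tag{9}$$

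To bound $e_j$, drop the index and let $m=p/q$. Write $m=\tan^2\vartheta$ and $\hat m=\tan^2\hat\vartheta$, with angles in $[0,\pi/2]$. The relative entropy between the two label distributions at a point is at least their squared Hellinger distance, which is
$$2-2\cos(\vartheta-\hat\vartheta)\ge\sin^2(\vartheta-\hat\vartheta)=\frac{(\sqrt m-\sqrt{\hat m})^2}{(1+m)(1+\hat m)} .$$

Let $m',\hat m'$ be the odds truncated at $1/\lambda$. Truncation does not increase the difference of the angles. The excess cross-entropy is the integral of this relative entropy against $q(1+m)/2$. Using $1+m\ge1+m'$ and $1+\hat m'\le2/\lambda$, we get
$$A:=\int q\,\big(\sqrt{m'}-\sqrt{\hat m'}\big)^2\le4\eta/\lambda .$$
Since $\int qm'\le1$ and $\eta\le\lambda$, Cauchy–Schwarz gives
$$\int q\,|m'-\hat m'|\le2\sqrt A+A\le8\sqrt{\eta/\lambda}.$$
Also $\|p-qm'\|_1=\beta(\lambda)\le\varepsilon$. Hence $e_j\le\varepsilon+8\sqrt{\eta/\lambda_j}$.

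Summing the two geometric series in (9) gives $\|\nu_j/\lambda_j-p_j\|_1\le\varepsilon_j$. Normalization at most doubles this $L^1$ distance, so both claims hold at $t_j$. Until $t_{j+1}$, the retention is constant and the bias cannot increase.

On $[t_i/\gamma,t_{i+1}/\gamma)$, the normalized density $\mu_t$ is a heat flow that stays within $\varepsilon_i$ of $p_t$. The reverse diffusion transports this flow exactly. By data processing and the triangle inequality, crossing all or part of this interval adds at most $2\varepsilon_i$ to the distance from $p_t$. ∎

### A.5 Blur in high dimension

**Proof of Theorem 5.2.** The assumptions give $t^2\asymp d$. Let $J=\{j:v_j\le C\}$. The indices outside $J$ contribute at most $\delta_{\max}^2|J^c|/t^2$ to $\sum\delta_j^2/t^2$. This tends to zero when $d\to\infty$ and then $C\to\infty$.

*Part 1.* Put $u_j=\delta_j/(v_j+t)$. By the preceding remark, $\sum u_j^2\to2\Delta^2$, and $\max u_j\to0$. Under $p_t$, the log-likelihood ratio $\log(p_t/q_t)$ has the law of
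$$\frac12\sum_j\big(u_jZ_j^2-\log(1+u_j)\big).$$
By Lyapunov's theorem this converges in law to $\mathcal N(\Delta^2/2,\Delta^2)$. The quantity $\beta_t(a)$ is the mean of the bounded continuous function $z\mapsto(1-e^{-z}/a)_+$ of this variable. It therefore tends to $G(\Delta,a)$.

*Part 2.* Given any subsequence, pass to a further one along which $\sum_J\delta_j^2/(2t^2)\to\Delta_C^2$. By taking $C$ large, we can make $\Delta_C$ as close to $\Delta$ as we wish. Consider the statistic
$$T(x)=\frac1{2t^2}\sum_J\delta_j(x_j^2-v_j-t).$$
For $x=y+\sqrt tZ$, it equals
$$\frac1{2t^2}\sum_J\delta_j(y_j^2-v_j)\ +\ \frac1{t^{3/2}}\sum_J\delta_jy_jZ_j\ +\ \frac1{2t}\sum_J\delta_j(Z_j^2-1).$$
The third term converges in law to $\mathcal N(0,\Delta_C^2)$.

Fix $\epsilon>0$. For $y\sim q$, Bernstein's inequality shows that, outside an event of probability $e^{-\Omega(d)}$, the first term has absolute value at most $\epsilon$ and $\sum_Jy_j^2\le2Cd$. A blind annotation draws $y$ from a law $w\le e^{o(d)}q$, independently of $Z$. The exceptional event thus has probability $o(1)$ under $w$. Outside it, the second term has conditional variance $O(d/t^3)=o(1)$. So $T$ converges in law to $\mathcal N(0,\Delta_C^2)$ under the admitted distribution.

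For $y\sim p$, Chebyshev's inequality shows that the first term tends to $\Delta_C^2$ and the second to zero, in probability. So $T$ converges in law to $\mathcal N(\Delta_C^2,\Delta_C^2)$ under $p_t$.

The event $\{T>\Delta_C^2/2\}$ gives $b(t)\ge2\Phi(\Delta_C/2)-1-o(1)$. Let $C\to\infty$. ∎

### A.6 Auxiliary Lemmas

**Lemma A.1 (The density ratio at large noise).** *Let $p,q$ be supported in the ball of radius $R$. Put $\Lambda_t(\theta)=q_t(t\theta)/p_t(t\theta)$ and $\Lambda_\infty=\Lambda$. For $0<s<t\le\infty$ and all $\theta$,*
$$|\log\Lambda_s(\theta)-\log\Lambda_t(\theta)|\le\frac{R^2}2\Big(\frac1s-\frac1t\Big).$$

*Proof.* We have
$$\Lambda_t(\theta)=\frac{\mathbb E_q\,e^{\theta\cdot Y-\|Y\|^2/2t}}{\mathbb E_p\,e^{\theta\cdot X-\|X\|^2/2t}}.$$
Replacing $t$ by $s$ multiplies each expectation by a factor between $e^{-R^2(1/s-1/t)/2}$ and $1$. ∎

The next lemma is a form of the de Bruijn identity for relative entropy [18]. We include a proof that needs no moment conditions.

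**Lemma A.2 (Dissipation).** *Let $s>0$, $0<f\le p_s$ and $f_u=P_{u-s}f$. For $t>s$,*
$$\int p_t\Psi(f_t/p_t)+\frac12\int_s^t\mathbb E_{p_u}\|\nabla\log(f_u/p_u)\|^2du\le\int p_s\Psi(f/p_s).$$

*Proof.* Assume the right side is finite. Let $X$ be a noising path started from $p$, and put $L_u=(f_u/p_u)(X_u)$. As in A.1, $L$ is a martingale in reversed time on $[s,t]$. It takes values in $(0,1]$ and is continuous on $(s,t]$. By Itô's formula its quadratic variation has density $\|\nabla(f_u/p_u)\|^2(X_u)$, and time reversal preserves quadratic variation.

Run backward from $t$, and stop at the first time $\zeta$ at which $L\le1/n$ or the time reaches $s+(t-s)/n$. Since $\Psi''(z)=z^{-2}$, Itô's formula gives
$$\mathbb E\Psi(L_t)+\frac12\,\mathbb E\int_\zeta^t\|\nabla\log(f_u/p_u)\|^2(X_u)\,du=\mathbb E\Psi(L_\zeta).$$
By optional sampling and Jensen's inequality, the right side is at most $\mathbb E\Psi(L_s)$. As $n\to\infty$ we have $\zeta\downarrow s$, and monotone convergence finishes the proof. ∎
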